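# Near-optimal errors of FOM and GMRES for normal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Euclidean error of GMRES, up to absolute constants, for every nonsingular normal matrix, every right-hand side and every iteration. The error is equivalent to a weighted root mean square of the distances from the solution to the Krylov subspaces built so far, with explicit weights that depend only on the residual norms. We deduce that, for normal matrices, the smallest error of the full orthogonalization method (FOM) up to iteration $k$ is at most $C\sqrt{k+1}$ times the GMRES error at iteration $k$, with $C$ absolute. For Hermitian matrices, definite or not, the factor is $\sqrt3$. The order $\sqrt{k+1}$ and the constant $\sqrt3$ are sharp. None of the bounds involves the condition number, and they fail without normality.

**Key words.** Full orthogonalization method, GMRES, error norm, normal matrices, analytic capacity

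**AMS subject classifications.** 65F10, 30C85, 47B15

## 1. Introduction

Let $A$ be a nonsingular complex matrix, let $b\neq0$, and let $x=A^{-1}b$. Started from zero, the *full orthogonalization method* (FOM) [14] and the *generalized minimal residual method* (GMRES) [15] approximate $x$ from

$$\mathcal K_k:=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\},\qquad \mathcal K_0:=\{0\}.$$

The FOM iterate $x_k^{\rm F}$ makes the residual orthogonal to $\mathcal K_k$, and the GMRES iterate $x_k^{\rm G}$ minimizes its norm. We write

$$r_k^{\rm F}:=b-Ax_k^{\rm F},\quad r_k^{\rm G}:=b-Ax_k^{\rm G},\qquad e_k^{\rm F}:=x-x_k^{\rm F},\quad e_k^{\rm G}:=x-x_k^{\rm G}.$$

If $x_k^{\rm F}$ does not exist, its residual and error norms are taken to be infinite. Arithmetic is exact, and $\|\cdot\|$ is the Euclidean or spectral norm. Both methods return $x$ at iteration $n:=\max_k\dim\mathcal K_k$, so only $0\le k<n$ is of interest.

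Chen and Meurant [4] proved that $\min_{j\le k}\|r_j^{\rm F}\|\le\sqrt{k+1}\,\|r_k^{\rm G}\|$. Thus both methods are near-optimal when judged by the residual. For the error they obtained

$$\min_{0\le j\le k}\|e_j^{\rm F}\|\le\sqrt{k+1}\;\kappa(A)\,\|e_k^{\rm G}\|, \tag{1.1}$$

where $\kappa(A)$ is the condition number. They observed that FOM often has the smaller error, and that it is usually unclear which method to prefer.

For the error, the natural benchmark is

$$d_k:=\min_{y\in\mathcal K_k}\|x-y\|,$$

which in general neither method attains. Passing from residuals to errors costs a factor $\kappa(A)$, so the residual theory says little about ill-conditioned problems. Our aim is to relate both errors to $d_k$, and to each other, without this factor. We do so for all normal matrices, with no assumption on the location of the eigenvalues.

## 2. Error bounds

Define $\mathcal E_k\ge0$ by

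$$\mathcal E_k^2:=d_k^2+\sum_{j=0}^{k-1}\big(d_j^2-d_{j+1}^2\big)\left(\frac{\|r_k^{\rm G}\|}{\|r_j^{\rm G}\|}\right)^4 .$$

This is a convex combination of $d_0^2,\dots,d_k^2$; see (2.4). Our main result identifies it with the squared GMRES error, up to constants.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every nonsingular normal $A$, every $b\ne0$ and every $0\le k<n$,*

$$C^{-1}\,\mathcal E_k\le\|e_k^{\rm G}\|\le C\,\mathcal E_k .$$

*If $A$ is Hermitian, then $\mathcal E_k/\sqrt2\le\|e_k^{\rm G}\|\le3\,\mathcal E_k$.*

GMRES therefore follows the optimal error with a lag. The component of $x$ that becomes available at iteration $j+1$ has size $(d_j^2-d_{j+1}^2)^{1/2}$. Its contribution to $\mathcal E_k$ is damped by the square of the residual reduction since iteration $j$.

**Corollary 2.2.** *Let $A$ be nonsingular and normal, let $0\le j\le k<n$, and put $\theta=\|r_k^{\rm G}\|/\|r_j^{\rm G}\|$. Then*

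$$C^{-2}\theta^2\|e_j^{\rm G}\|\le\|e_k^{\rm G}\|\le C^2\|e_j^{\rm G}\|,\qquad \|e_k^{\rm G}\|\le C\,d_j+C^2\theta^2\|e_j^{\rm G}\|.$$

In particular, the error never grows by more than an absolute factor. FOM has no such lag, and this allows us to remove $\kappa(A)$ from (1.1).

**Theorem 2.3.** *Let $A$ be nonsingular and normal, and let $0\le k<n$.*

*(a) If $x_k^{\rm F}$ exists, then $\displaystyle\|e_k^{\rm F}\|\le\frac{\|r_k^{\rm F}\|}{\|r_k^{\rm G}\|}\,d_k$.*

*(b) $\displaystyle\min_{0\le j\le k}\|e_j^{\rm F}\|\le\sqrt{k+1}\;\mathcal E_k\le C\sqrt{k+1}\,\|e_k^{\rm G}\|$.*

*(c) If $A$ is Hermitian, then $\displaystyle\min_{0\le j\le k}\|e_j^{\rm F}\|\le\sqrt3\,\|e_k^{\rm G}\|$.*

The Hermitian bounds, part (a) and the first inequality in (b) have elementary proofs. The constant $C$ comes from the theory of analytic capacity, and we do not estimate it.

### 2.1. Arnoldi coordinates

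The restriction of a normal matrix to an invariant subspace is normal. We may therefore restrict $A$ to $\mathcal K_n$, scale $b$ to unit norm, and work in the Arnoldi basis. Then $A$ is an unreduced upper Hessenberg matrix of order $n$. We number the coordinate vectors $q_0=b,q_1,\dots,q_{n-1}$, so that $q_j=p_j(A)b$ with $\deg p_j=j$. The phases of the subdiagonal entries play no role.

Let $P_j$ be the orthogonal projector onto $\mathcal K_j=\operatorname{span}\{q_0,\dots,q_{j-1}\}$, and let $P_j^\perp=I-P_j$. Put

$$G:=A^{-1},\qquad u_j:=\overline{p_j(0)},\qquad v_j:=q_j^*x,\qquad s_j:=\sum_{i=0}^j|u_i|^2 .$$

Thus $s_{-1}=0$, $s_0=1$ and $d_j=\|P_j^\perp x\|$.

The vector $u=(u_j)$ satisfies $u^*p(A)b=p(0)$ whenever $\deg p<n$. Also, $Gp(A)b-p(0)x\in\mathcal K_i$ whenever $\deg p\le i$. Hence, for $0\le i<n$,

$$P_i^\perp Gf=(u^*f)\,P_i^\perp x\qquad(f\in\mathcal K_{i+1}). \tag{2.1}$$

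Equivalently, $G_{ij}=v_i\bar u_j$ for $i\ge j$. The residuals of the vectors in $\mathcal K_k$ are exactly the vectors $r\in\mathcal K_{k+1}$ with $u^*r=1$. Consequently

$$r_k^{\rm G}=\frac{P_{k+1}u}{s_k},\qquad\|r_k^{\rm G}\|^2=\frac1{s_k},\qquad r_k^{\rm F}=\frac{q_k}{\bar u_k}, \tag{2.2}$$

and $x_k^{\rm F}$ exists precisely when $u_k\neq0$. These facts are known and hold without normality; see [11] and [13, Theorem 3.12].

Normality gives $\|Gf\|=\|G^*f\|$ for all $f$. For an orthogonal projector $P$, taking the trace of $P(GG^*-G^*G)P$ gives the standard identity $\|PGP^\perp\|_F=\|P^\perp GP\|_F$ for the Frobenius norm. By (2.1),

$$\|P_jGP_j^\perp\|_F=d_j\sqrt{s_{j-1}}. \tag{2.3}$$

Finally, put $W_k:=s_k\mathcal E_k$. Since $d_i^2-d_{i+1}^2=|v_i|^2$,

$$W_k^2=\sum_{i=0}^{n-1}|v_i|^2s_{\min(i,k)}^2=\sum_{j=0}^k(s_j^2-s_{j-1}^2)\,d_j^2 . \tag{2.4}$$

From now on $k$ is fixed and $z:=P_{k+1}u$. Since $e_k^{\rm G}=Gz/s_k$, Theorem 2.1 amounts to comparing $\|Gz\|$ with $W_k$.

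### 2.2. Low-rank perturbations of normal matrices

The analytic capacity of a compact set $E\subset\mathbb C$ is $\gamma(E)=\sup|\psi'(\infty)|$, taken over all analytic $\psi$ on $\mathbb C\setminus E$ with $|\psi|\le1$. For other sets, one takes the supremum over compact subsets. Finite sets have capacity zero, and a compact connected set $\Gamma$ satisfies $\gamma(\Gamma)\ge\operatorname{diam}(\Gamma)/4$ [19, Chapter 1]. We use two results of Tolsa.

**Theorem 2.4** (Tolsa). *There is an absolute constant $c_T$ with the following properties.*

*(i) If a compact set $E$ is a finite union of Borel sets $E_i$, then $\gamma(E)\le c_T\sum_i\gamma(E_i)$.*

*(ii) For finitely many $\lambda_i,\nu_i\in\mathbb C$ and every $\tau>0$,*

$$\gamma\Big(\Big\{\lambda\notin\{\lambda_i\}:\ \Big|\sum_i\frac{\nu_i}{\lambda-\lambda_i}\Big|>\tau\Big\}\Big)\le\frac{c_T}{\tau}\sum_i|\nu_i|.$$

Part (i) is [18, Theorem 1.4]. Part (ii) is the weak-type inequality for the Cauchy transform with respect to the capacity $\gamma_+$ ([17]; see also [19, Chapter 4]), combined with the comparability of $\gamma$ and $\gamma_+$ [18, Theorem 1.1].

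The next lemma is the central step. It says that a normal matrix must be small wherever a small perturbation of low rank makes it nilpotent.

**Lemma 2.5.** *There is an absolute constant $C_0$ with the following property. Let $G$ be any normal matrix, let $\operatorname{rank}L\le2$, and put $T=G-L$. Let $\mathcal M_0\subseteq\dots\subseteq\mathcal M_p$ be subspaces with $T\mathcal M_0\subseteq\mathcal M_0$ and $T\mathcal M_i\subseteq\mathcal M_{i-1}$ for $1\le i\le p$. Then*

$$\|Gf\|\le C_0\|L\|\,\|f\|\qquad\text{for all }f\in\mathcal M_p\cap\mathcal M_0^\perp .$$

*Proof.* By scaling $G$ and $L$ together, it suffices to show that $\|Gf\|\le C_0$ when $\|L\|\le1$ and $\|f\|=1$.

Let $N$ be the compression of $T$ to $\mathcal S=\mathcal M_p\cap\mathcal M_0^\perp$. Since $\mathcal M_0$ and $\mathcal M_p$ are invariant under $T$, the compression of $T^i$ to $\mathcal S$ is $N^i$ for every $i$ (cf. [16]). In particular, $N^p=0$. Fix a unit vector $h\in\mathcal S$ and set

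$$F(\lambda):=\sum_{i\ge0}\frac{h^*N^if}{\lambda^{i+1}} .$$

The sum is finite, so $F$ is analytic for $\lambda\neq0$ and vanishes at infinity. As a rational function, it equals $h^*(\lambda I-T)^{-1}f$.

Write $L=XY^*$, where $X$ and $Y$ each have two columns of norm at most one. Put $R_\lambda=(\lambda I-G)^{-1}$. The Woodbury formula gives

$$F(\lambda)=h^*R_\lambda f-h^*R_\lambda X\,(I+Y^*R_\lambda X)^{-1}\,Y^*R_\lambda f .$$

Since $G$ is normal, each of the nine entries of $[h,Y]^*R_\lambda[f,X]$ has the form $\sum_i\nu_i/(\lambda-\lambda_i)$ with $\sum_i|\nu_i|\le1$. Suppose that $\lambda$ is not an eigenvalue of $G$ and that all nine entries have modulus at most $1/4$. Then $\|Y^*R_\lambda X\|\le1/2$, and

$$|F(\lambda)|\le\tfrac14+2\big(\tfrac{\sqrt2}4\big)^2=\tfrac12 .$$

By Theorem 2.4, every compact set on which $|F|>1$ therefore has capacity at most $36c_T^2$.

Put $t=145c_T^2$, and suppose that $|F(\lambda_0)|>1$ for some $\lambda_0$ with $|\lambda_0|=3t$. The component of $\{\lambda:|\lambda|>t,\ |F(\lambda)|>1\}$ containing $\lambda_0$ is bounded. By the maximum principle, its closure meets the circle $|\lambda|=t$. It therefore contains a path of diameter at least $t$. This path has capacity at least $t/4>36c_T^2$, a contradiction.

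Hence $|F|\le1$ on $|\lambda|=3t$, and Cauchy's estimate gives $|h^*Nf|\le9t^2$. As $h$ was arbitrary, $\|Nf\|\le9t^2$.

Let $P$ be the orthogonal projector onto $\mathcal M_0$. Then $Gf=PGP^\perp f+Nf+P^\perp Lf$. By normality and the invariance of $\mathcal M_0$ under $T$,

$$\|PGP^\perp\|_F=\|P^\perp GP\|_F=\|P^\perp LP\|_F\le\sqrt2 .$$

The lemma follows with $C_0=9t^2+1+\sqrt2$. ∎

We return to $G=A^{-1}$ and apply the lemma twice. The first application bounds $G$ in terms of $d_j$.

**Lemma 2.6.** *If $0\le j\le l<n$ and $f\in\operatorname{span}\{q_j,\dots,q_l\}$, then $\|Gf\|\le C_0\,d_j\sqrt{s_l}\,\|f\|$.*

*Proof.* Take $L=(P_j^\perp x)(P_{l+1}u)^*$, which has norm $d_j\sqrt{s_l}$. By (2.1), $(G-L)\mathcal K_{i+1}\subseteq\mathcal K_i$ for $j\le i\le l$. In particular, $\mathcal K_j$ is invariant under $G-L$. Apply Lemma 2.5 to $\mathcal K_j\subseteq\dots\subseteq\mathcal K_{l+1}$. ∎

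The second application bounds $d_j$ in terms of the action of $G^*$ on a damped copy of $z$.

**Lemma 2.7.** *Let $0\le j\le l\le k$. Let $y=\Phi z$, where $\Phi$ is diagonal with entries in $[0,1]$, and suppose that $P_{j+1}y\ne0$. For $i\ge j$, put $\rho_i=P_{i+1}y/\|P_{i+1}y\|^2$. Then*

$$d_j\le C_0\Lambda\|\rho_j\|+\|P_j^\perp G\rho_l\|,$$

*where*

$$\Lambda:=d_j\|z-y\|+\|\rho_j\|\Big(\|P_{l+1}G^*y\|+|y^*P_j^\perp x|\,\|z-y\|\Big).$$

*Proof.* Define

$$G_1:=G-(P_j^\perp x)(z-y)^*,\qquad T:=G_1-\rho_j\,y^*G_1P_{l+1}.$$

Then $L=G-T$ has rank at most two and norm at most $\Lambda$.

For $j\le i\le l$, let $\mathcal Z_i=\mathcal K_{i+1}\cap y^\perp$. If $f\in\mathcal Z_i$, then $u^*f=z^*f$, so (2.1) gives $P_i^\perp G_1f=(y^*f)P_i^\perp x=0$. Thus $Tf\in\mathcal K_i+\mathcal K_{j+1}$. Also $y^*Tf=0$, because $y^*\rho_j=1$. This shows that

$$T\mathcal Z_j\subseteq\mathcal Z_j,\qquad T\mathcal Z_i\subseteq\mathcal Z_{i-1}\quad(j<i\le l).$$

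The vector $\rho_j-\rho_l$ lies in $\mathcal Z_l\cap\mathcal Z_j^\perp$, and its squared norm is $\|\rho_j\|^2-\|\rho_l\|^2$. Lemma 2.5 gives $\|G(\rho_j-\rho_l)\|\le C_0\Lambda\|\rho_j\|$.

Since $\Phi_{ii}^2\le\Phi_{ii}$, we have $u^*\rho_j\ge1$. Hence $\|P_j^\perp G\rho_j\|\ge d_j$ by (2.1). The triangle inequality completes the proof. ∎

### 2.3. Proofs for normal matrices

*Proof of Theorem 2.1 for normal $A$.* The symbol $\lesssim$ denotes an inequality up to an absolute constant. Put $g=G^*z$, so that $\|g\|=\|Gz\|$.

**Step 1: levels.** We group the coordinates by the size of the residual. Give the index $i\in\{0,\dots,n-1\}$ the level

$$\ell(i):=\lfloor\log_2s_{\min(i,k)}\rfloor,$$

and let $m=\ell(k)$. For $0\le a\le m$, let $\Pi_a$ be the projector onto the coordinates of level $a$. Some levels may be empty, and $\|\Pi_az\|^2\le2^{a+1}$. Define

$$\sigma_a:=2^a\Big\|\sum_{c\ge a}\Pi_cx\Big\|,\qquad S^2:=\sum_{a=0}^m\sigma_a^2=\sum_i|v_i|^2\sum_{a=0}^{\ell(i)}4^a .$$

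By (2.4), $\frac14W_k^2\le S^2\le\frac43W_k^2$. It therefore suffices to prove that $\|g\|\lesssim S\lesssim\|g\|$.

If level $a$ is nonempty with first index $j$, then $j\le k$, $s_{j-1}<2^a\le s_j$ and $\sigma_a=2^ad_j$. If it is empty, then $a<m$ and $\sigma_a=\sigma_{a+1}/2$. Hence

$$S^2\le\tfrac43\sum_{a\text{ nonempty}}\sigma_a^2 . \tag{2.5}$$

Lemma 2.6 gives, for every level $a$ and every $l\le k$,

$$\|G\,\Pi_aP_{l+1}z\|\le2C_0\sigma_a . \tag{2.6}$$

**Step 2: the upper bound.** Put $g_{ac}=\Pi_aG^*\Pi_cz$. We claim that

$$\|g_{ac}\|\lesssim2^{-|a-c|/2}(\sigma_a+\sigma_c). \tag{2.7}$$

We may assume that both levels are nonempty.

- If $a=c$, the claim follows from (2.6) and normality.
- If $a<c$, then $\Pi_cG\Pi_a=(\Pi_cx)(\Pi_az)^*$ by (2.1). Hence $\|g_{ac}\|\le2^{(a+1)/2}\,2^{-c}\sigma_c\,2^{(c+1)/2}$.
- If $a>c$, apply (2.3) at the first index of level $a$. This gives $\|\Pi_cG\Pi_a\|\le2^{-a/2}\sigma_a$, and so $\|g_{ac}\|\le2^{-a/2}\sigma_a\,2^{(c+1)/2}$.

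This proves (2.7). Since $\Pi_ag=\sum_cg_{ac}$, Young's convolution inequality gives $\|g\|\lesssim S$.

**Step 3: a lower bound at one level.** Let $w\ge7$ be an integer, to be chosen at the end. The implied constants below do not depend on $w$. Let $\beta$ be a nonempty level, with first index $j$.

If $\beta>m-w$, apply Lemma 2.7 with $\Phi=I$ and $l=k$. It gives $d_j\le C_0\|g\|/s_j+\|g\|/s_k$, and therefore

$$\sigma_\beta\lesssim\|g\|. \tag{2.8}$$

For the other levels we need a bound that can be summed. Suppose that $\beta\le m-w$, and let $l\le k$ be the first index with $\ell(l)\ge\beta+w$. Put

$$\varphi_\beta(a):=\min\Big\{1,\max\Big\{0,1-\frac{\beta-a}w\Big\}\Big\},\qquad\Phi_\beta:=\sum_a\varphi_\beta(a)\Pi_a,\qquad y:=\Phi_\beta z,$$

and let

$$\tilde\sigma_\beta:=\sum_{c\ge\beta}2^{-(c-\beta)/2}\sigma_c .$$

We estimate the terms in Lemma 2.7. First,

$$\|z-y\|^2\le\sum_{a<\beta}\frac{(\beta-a)^2}{w^2}\,2^{a+1}\le\frac{12\cdot2^\beta}{w^2}\le\frac{2^\beta}4 .$$

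Thus $\|P_{i+1}y\|\ge\frac12\sqrt{s_i}$ for $j\le i\le k$. In particular, $\|\rho_j\|\le2\cdot2^{-\beta/2}$. Next,

$$|y^*P_j^\perp x|\le\sum_{c\ge\beta}2^{(c+1)/2}\,2^{-c}\sigma_c=\sqrt2\;2^{-\beta/2}\tilde\sigma_\beta .$$

Finally, write

$$P_{l+1}y=P_jy+\sum_{c=\beta}^{\ell(l)}\Pi_cP_{l+1}z .$$

By (2.1), $\|P_j^\perp GP_jy\|\le s_{j-1}d_j\le\sigma_\beta$. Together with (2.6), this gives

$$2^\beta\|P_j^\perp G\rho_l\|\lesssim2^{\beta-\ell(l)}\sum_{c=\beta}^{\ell(l)}\sigma_c\le2^{-w/2}\tilde\sigma_\beta\lesssim\frac{\tilde\sigma_\beta}w .$$

Multiply the inequality of Lemma 2.7 by $2^\beta$ and insert these estimates. With $h_\beta:=G^*\Phi_\beta z-\Phi_\beta g$, we obtain

$$\sigma_\beta\lesssim\|P_{l+1}G^*y\|+\frac{\tilde\sigma_\beta}w\le\|P_{l+1}\Phi_\beta g\|+\|h_\beta\|+\frac{\tilde\sigma_\beta}w . \tag{2.9}$$

**Step 4: summation.** We sum the squares of the three terms on the right of (2.9) over the nonempty levels $\beta\le m-w$.

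A coordinate $i\ge1$ can contribute to $P_{l+1}\Phi_\beta g$ only if $\ell(i-1)-w<\beta<\ell(i)+w$. No nonempty level lies strictly between $\ell(i-1)$ and $\ell(i)$, so there are at most $2w$ such $\beta$. The coordinate $i=0$ contributes only if $\beta<w$. The first sum is therefore at most $2w\|g\|^2$.

For the second sum, note that

$$\Pi_ah_\beta=\sum_c\big(\varphi_\beta(c)-\varphi_\beta(a)\big)\,g_{ac}.$$

The difference $\varphi_\beta(a+1)-\varphi_\beta(a)$ equals $1/w$ for at most $w$ values of $\beta$ and vanishes for the others. Hence

$$\Big(\sum_\beta|\varphi_\beta(c)-\varphi_\beta(a)|^2\Big)^{1/2}\le\frac{|a-c|}{\sqrt w}.$$

Minkowski's inequality and (2.7) now give

$$\Big(\sum_\beta\|\Pi_ah_\beta\|^2\Big)^{1/2}\lesssim\frac1{\sqrt w}\sum_c|a-c|\,2^{-|a-c|/2}(\sigma_a+\sigma_c).$$

By Young's inequality, $\sum_\beta\|h_\beta\|^2\lesssim S^2/w$.

For the third sum, Young's inequality gives $\sum_\beta\tilde\sigma_\beta^2\lesssim S^2$.

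At most $w$ levels are covered by (2.8). Adding them and using (2.5), we find

$$S^2\le C_1\Big(w\|g\|^2+\frac{S^2}w\Big),$$

where $C_1$ is absolute. Choosing $w=\max\{7,\lceil2C_1\rceil\}$ gives $S\lesssim\|g\|$. ∎

*Proof of Corollary 2.2.* Here $\theta^2=s_j/s_k$. The first sum in (2.4) shows, term by term, that

$$\theta^2\mathcal E_j\le\mathcal E_k\le\mathcal E_j,\qquad\mathcal E_k^2\le d_j^2+\theta^4\mathcal E_j^2 .$$

Now apply Theorem 2.1. ∎

*Proof of Theorem 2.3(a) and (b).* By (2.3) and (2.1),

$$\|Gq_j\|^2=\|P_jGq_j\|^2+\|P_j^\perp Gq_j\|^2\le s_{j-1}d_j^2+|u_j|^2d_j^2=s_jd_j^2 .$$

Together with (2.2), this is (a).

Let $\mu=\min_{j\le k}\|e_j^{\rm F}\|$. Then $\mu|u_j|\le\|Gq_j\|$ for every $j\le k$, including those with $u_j=0$. By the Cauchy–Schwarz inequality and (2.4),

$$\frac{\mu^2s_k^2}{k+1}\le\mu^2\sum_{j=0}^k|u_j|^4\le\sum_{j=0}^k|u_j|^2s_jd_j^2\le\sum_{j=0}^k(s_j^2-s_{j-1}^2)d_j^2=s_k^2\mathcal E_k^2 .$$

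Theorem 2.1 gives the second inequality in (b). ∎

### 2.4. Proofs for Hermitian matrices

*Proof of Theorem 2.1 for Hermitian $A$.* In the Arnoldi basis, $A$ is real symmetric. Hence $u_i$ and $v_i$ are real, and $G_{ij}=u_{\min(i,j)}v_{\max(i,j)}$. Put $t_i=\sum_{j=i+1}^ku_jv_j$ for $-1\le i\le k$. Then

$$(Gz)_i=s_iv_i+u_it_i\quad(i\le k),\qquad(Gz)_i=s_kv_i\quad(i>k).$$

Let $\Delta_i=s_it_i^2-s_{i-1}t_{i-1}^2$. From $t_{i-1}=t_i+u_iv_i$ and $s_i=s_{i-1}+u_i^2$, one checks that

$$(s_iv_i+u_it_i)^2=s_is_{i-1}v_i^2+u_i^2(t_i^2+t_{i-1}^2)-\Delta_i, \tag{2.10}$$

$$(u_it_i-s_{i-1}v_i)^2=s_is_{i-1}v_i^2+\Delta_i . \tag{2.11}$$

Moreover $\sum_{i=0}^k\Delta_i=0$, because $s_{-1}=t_k=0$.

Sum (2.10), and use $t_i^2+t_{i-1}^2\ge\frac12u_i^2v_i^2$. This gives

$$\|Gz\|^2\ge\frac12\sum_{i=0}^k(s_i^2+s_{i-1}^2)v_i^2+s_k^2d_{k+1}^2\ge\frac12W_k^2 . \tag{2.12}$$

For the upper bound, write $(Gz)_i=(s_i+s_{i-1})v_i+(u_it_i-s_{i-1}v_i)$ for $i\le k$. The first terms, together with the entries $i>k$, form a vector of norm at most $2W_k$. By (2.11), the second terms form a vector of norm at most $W_k$. ∎

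*Proof of Theorem 2.3(c).* With $\mu$ as above, for $j\le k$ we have

$$\mu^2u_j^2\le\|Gq_j\|^2=s_{j-1}v_j^2+u_j^2d_j^2 .$$

Multiply by $s_j+s_{j-1}$ and sum over $j\le k$. Using (2.4) and then (2.12),

$$\mu^2s_k^2\le\sum_{i=0}^k\big(s_i^2+s_is_{i-1}+s_{i-1}^2\big)v_i^2+s_k^2d_{k+1}^2\le3\|Gz\|^2=3s_k^2\|e_k^{\rm G}\|^2 .\qquad∎$$

### 2.5. Sharpness

The order in Theorem 2.3(b) and the constant in Theorem 2.3(c) are optimal, and the comparison cannot be reversed.

**Theorem 2.8.** *Let $\chi_k=\min_{j\le k}\|e_j^{\rm F}\|/\|e_k^{\rm G}\|$.*

*(a) For every $k\ge1$, there are a unitary $A$ and a vector $b$ with $\chi_k=\sqrt{k+1}$.*

*(b) For every $k\ge1$, there are a real symmetric $A$ and a vector $b$ with*

$$\chi_k^2\ge\frac{6(k+1)^2}{(k+2)(2k+3)},$$

*and the right-hand side tends to $3$ as $k\to\infty$.*

*(c) The ratio $\chi_1$ can be arbitrarily small for symmetric positive definite $A$.*

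*Proof.* In each case take $n=k+1$ and $b=q_0$.

(a) Let $H$ be lower bidiagonal with ones on both diagonals. For this matrix $p_j(\lambda)=(\lambda-1)^j$, so $s_j=j+1$. Following [9], let $A$ be the unitary factor in a QR factorization of $H$. Then $A$ is unreduced Hessenberg and $A\mathcal K_j=H\mathcal K_j$, so $A$ and $H$ have the same GMRES residuals. By (2.2), $\|r_j^{\rm F}\|=1$ for $j\le k$, and $\|r_k^{\rm G}\|=(k+1)^{-1/2}$. For a unitary matrix, error and residual norms coincide.

(b) Let $G_{ij}=(-1)^{\max(i,j)}$. Then $G=JDJ^{\mathsf T}$, where $J$ is the upper triangular matrix of ones and $D$ is diagonal, with $D_{ii}=2(-1)^i$ for $i<k$ and $D_{kk}=(-1)^k$. Since $J^{-1}$ is bidiagonal, $A=G^{-1}$ is unreduced tridiagonal.

By (2.1), $u_i=1$ and $v_i=(-1)^i$. Thus $\|e_j^{\rm F}\|^2=k+1$ for every $j\le k$. Also $t_i\in\{0,-v_i\}$, so $|(Gz)_i|\le i+1$. Hence

$$\|e_k^{\rm G}\|^2\le\frac{(k+2)(2k+3)}{6(k+1)} .$$

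(c) Take $G=\begin{pmatrix}1&\varepsilon\\\varepsilon&\varepsilon\end{pmatrix}$ with $0<\varepsilon<1$. Then $u=(1,1)^{\mathsf T}$, $\|e_1^{\rm F}\|=\sqrt2\,\varepsilon$ and $\|e_1^{\rm G}\|\ge1/2$. ∎

## 3. Discussion

### 3.1. Past work

The relation between the FOM and GMRES residual norms goes back to Brown [3] and Cullum and Greenbaum [7]. The idea of comparing GMRES with the best FOM iterate so far is taken from [4]. Meurant [12] gives formulas and a posteriori estimates for the error norms of both methods.

For Hermitian positive definite matrices, FOM is the conjugate gradient method and GMRES is MINRES. In this case Hestenes and Stiefel [10, Sections 6 and 7] showed that both errors decrease monotonically and that the conjugate gradient error is the smaller one. Fong and Saunders [8] give further monotonicity results. Corollary 2.2 and Theorem 2.3 show what remains of these properties for indefinite and for normal matrices.

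Chen and Persson [5] recently found the optimal near-optimality constant of the Lanczos method for Stieltjes functions of positive definite matrices. For linear systems, their result is

$$\|e_k^{\rm F}\|\le\tfrac12\big(\kappa^{1/2}+\kappa^{-1/2}\big)\,d_k,\qquad\kappa=\kappa(A).$$

This case also follows from Theorem 2.3(a). Indeed, for positive definite $A$ each GMRES step multiplies the residual norm by at most $(\kappa-1)/(\kappa+1)$, so

$$\frac{\|r_k^{\rm F}\|^2}{\|r_k^{\rm G}\|^2}=\frac{s_k}{s_k-s_{k-1}}\le\frac{(\kappa+1)^2}{4\kappa}.$$

The factor in Theorem 2.3(a) is available during the iteration and requires no definiteness. We know of no earlier two-sided description of the GMRES error like that of Theorem 2.1.

The use of Tolsa's theorems to turn Cauchy transform identities into pointwise bounds for polynomials is borrowed from work on bounded point evaluations by Brennan [2] and by Aleman, Richter and Sundberg [1]. Lemma 2.5 applies this idea to the resolvent of a nilpotent compression.

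### 3.2. Non-normal matrices

Even a small departure from normality brings back the condition number. For $0<\varepsilon,\eta<1$, let

$$A^{-1}=\begin{pmatrix}1&-\eta\\\varepsilon\eta&\varepsilon\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.$$

This matrix is at distance $\eta$ from $\operatorname{diag}(1,\varepsilon)$. Its rows are orthogonal, and $\kappa(A)=1/\varepsilon$. Direct calculation gives

$$x=(1,\varepsilon\eta)^{\mathsf T},\qquad e_1^{\rm F}=(-\eta^2,\varepsilon\eta)^{\mathsf T},\qquad e_1^{\rm G}=(0,\varepsilon\eta)^{\mathsf T}.$$

Therefore

$$\min_{j\le1}\|e_j^{\rm F}\|\ge\eta\,\kappa(A)\,\|e_1^{\rm G}\|,$$

so the linear dependence on $\kappa(A)$ in (1.1) is necessary in general. Here $d_1=\varepsilon\eta$, $\|r_1^{\rm F}\|/\|r_1^{\rm G}\|=\sqrt{1+\eta^2}$ and $\mathcal E_1\ge\eta^2/2$. Thus Theorem 2.3(a) and the lower bound in Theorem 2.1 also fail as $\varepsilon\to0$.

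The upper bound in Theorem 2.1 fails for $A^{-1}=\begin{pmatrix}0&M\\1&1\end{pmatrix}$ with the same $b$ and large $M$. In that case $\mathcal E_1=1$, while $\|e_1^{\rm G}\|\ge M/2$.

### 3.3. Operators on Hilbert space

Because the constants are absolute, the bounds remain meaningful when $A$ has no bounded inverse. Caruso, Michelangeli and Novati [6] studied when the solution of such a problem lies in the closure of the Krylov subspaces. For normal operators, this necessary condition for the convergence of GMRES is also sufficient.

**Corollary 3.1.** *Let $A$ be a bounded normal operator on a Hilbert space, let $b=Ax$, and suppose that $b,Ab,A^2b,\dots$ are linearly independent. Then $C^{-1}\mathcal E_k\le\|x-x_k^{\rm G}\|\le C\mathcal E_k$ for all $k$. Moreover, $x_k^{\rm G}\to x$ if and only if $x$ lies in the closure of $\bigcup_k\mathcal K_k$.*

*Proof.* By the spectral theorem, $A$ is a norm limit of invertible normal operators $A_\nu$ with finite spectrum. The vector $x$ lies in a finite-dimensional reducing subspace of each $A_\nu$. Hence Theorem 2.1 applies to $A_\nu$ with right-hand side $A_\nu x$.

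For fixed $k$, the Gram matrix of $b,\dots,A^kb$ is nonsingular. The iterates, residuals and distances up to iteration $k$ therefore converge as $\nu\to\infty$, which proves the inequalities.

If $d_k\to0$, then $\|r_k^{\rm G}\|\le\|A\|d_k\to0$, and $\mathcal E_k\to0$ by dominated convergence. The converse is immediate. ∎

## 4. Conclusion

For normal matrices, the GMRES error is determined up to absolute constants by the optimal errors and the residual norms. The best FOM error so far exceeds it by at most a constant times $\sqrt{k+1}$, and by at most a factor $\sqrt3$ for Hermitian matrices, while it can be smaller by an arbitrarily large factor. In this overall sense, FOM has the stronger error guarantee for normal problems, however ill-conditioned they are. The best constants in Theorem 2.1 remain to be found.
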